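# Purification to a Dominant Mode: A Sharp Threshold for the Accuracy of the Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based purification tries to undo an $\ell_2$ attack of radius $\varrho$ by using a score model to return to a nearby mode of the data distribution. We determine how accurate a black-box model must be for this to be possible in polynomial time. Suppose that the data lie in $[0,1]^d$, and that the clean input is a narrow mode that dominates its neighborhood and remains resolved under Gaussian smoothing at level $\sigma$. For $\log(d/\sigma)\ll\varrho^2/\sigma^2\ll d$ and $\sigma\le d^{-2}$, the critical pointwise error in the worst case is $\exp(-\frac{\pi}{4}\varrho^2/\sigma^2)$, and the constant $\pi/4$ is sharp.

Below this error, a deterministic polynomial-time purifier recovers the mode under every attack, without any concavity or smoothness assumption. It evaluates the model only at its input and extrapolates across noise levels. Above this error, there are tasks on which every defense needs $\exp(\Omega(\varrho^2/\sigma^2))$ queries to beat random guessing noticeably, although a classifier with robust radius $\Omega(\sigma\sqrt d)$ exists. The lower bound allows class-conditional scores, Jacobians and log-densities that are accurate at every point and every noise level.

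## 1 Introduction

Adversarial purification uses a generative model to move an attacked input back toward the data before it is classified. Density-based methods do this by climbing toward a mode [2, 3]. PurSAMERE, by Hoang, Krumscheid, Rauhut and Tempone [1], is a deterministic method of this kind. It searches a ball around the input for a flat minimum of the expected reconstruction error of a score model. Its authors prove that, on a cell where the model is affine and derives from a strongly concave potential, the minimizer approaches the maximizer of that potential as the noise vanishes.

That guarantee is local, and the attacker chooses where the search starts. The attacker may place the input on a very light mode next to the heavy mode it came from. At small noise levels the score points to the light mode. At large noise levels it may be governed by the exponentially many distant modes that a high-dimensional distribution can have. Two questions therefore remain. Can any efficient method recover the heavy mode from a score model? And how much model error can such a method tolerate?

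We answer both questions for modes that dominate their neighborhood. Let $\varrho$ be the purification radius, let $\sigma$ be a noise level at which the mode is resolved in the sense of condition (5) below, and put $T=\varrho^2/\sigma^2$. Fix $\delta>0$ and assume that $T$ is at least a large multiple of $\log(d/\sigma)$. There are three results.

- **Recovery.** If the model error at the input is at most $e^{-(\pi/4+\delta)T}$, a deterministic polynomial-time purifier computes a weighted mean of the data in essentially the ball of radius $\varrho$. It recovers a dominant mode under every attack (Theorem 1).
- **A matching barrier.** If the error is $e^{-(\pi/4-\delta)T}$, with $T\ll d$ and $\sigma\le d^{-2}$, there are tasks satisfying the same assumptions on which every defense needs $e^{\Omega(T)}$ queries (Theorem 2). This covers any black-box use of the model, including purifiers and diffusion classifiers.
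- **Maximization is harder than averaging.** Without dominance, approximately maximizing the smoothed density over the ball can take $e^{\Omega(T)}$ queries for $T\le d$, even with an exact model (Proposition 2).

In this regime, the largest radius that can always be purified efficiently at error $\epsilon$ is thus
$$\varrho=(1+o(1))\,\sigma\sqrt{\tfrac4\pi\log(1/\epsilon)}.$$
For example, take $\epsilon=d^{-\log d}$, which is smaller than any inverse polynomial. There are then tasks on which every polynomial-query defense fails at an $O(\log d/\sqrt d)$ fraction of the radius that a robust classifier attains.

## 2 Related works

**Guarantees for purification.** Diffusion purification adds noise and then denoises [4]. Combined with randomized smoothing [6], it gives certificates [7]. DensePure [5] describes the robust region of the exact maximizer of a Gaussian posterior, and diffusion classifiers compare class-conditional likelihoods [8]. These methods weight the data by a Gaussian around the query point. Our purifier synthesizes a weight that is nearly flat on the whole attack ball and negligible outside it. Other work derives robust classifiers from concentration of the data [9] or from random partitions and unlabeled samples [10], without addressing what can be computed from a score model.

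**Computational barriers.** Robust classifiers can be hard to learn even when they exist [11, 12]. Posterior sampling under linear measurements can be hard even when unconditional diffusion sampling is easy [13], and the tractability of aligning diffusion models is studied in [14]. In Theorem 2 the defender already holds a model of each class that is accurate everywhere. To our knowledge, no sharp accuracy threshold for purification was known. In lattice decoding, a related trade-off between radius and resources arises for gradient ascent on a periodic Gaussian [15].

**Stable extrapolation.** Our kernel is a Carleman-type continuation formula [19]. Factors of the form $e^{\pi\omega/2}$ are classical in numerical Laplace inversion [18]. The combination of convex duality with the three-lines theorem comes from population recovery [16, 17]. The additional difficulty here is that the defender may query adaptively anywhere in $\mathbb R^d$. Proposition 2 uses a standard argument from adaptive sensing [20].

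## 3 Method

### 3.1 Access to the data distribution through a score model

Let $X\sim\mu$ take values in $[0,1]^d$. No density is assumed. Norms are Euclidean, and $B(x,r)$ is the closed ball. Let $p_\tau$ be the density of $X+\tau\varXi$ with $\varXi\sim\mathcal N(0,I_d)$, and let $s(z;\tau)=\nabla\log p_\tau(z)$. Tweedie's formulas state that
$$
\mathbb E[X\mid X+\tau\varXi=z]=z+\tau^2s(z;\tau),\qquad
\operatorname{Cov}[X\mid X+\tau\varXi=z]=\tau^2\big(I_d+\tau^2\nabla s(z;\tau)\big). \tag{1}
$$

An **$\epsilon$-accurate score model** answers a query $(z,\tau)\in\mathbb R^d\times(0,\infty)$ with $\tau s(z;\tau)$ and $\tau^2\nabla s(z;\tau)$, each entry having error at most $\epsilon$. These are the quantities needed to differentiate the reconstruction error in [1].

For labeled data, write $\mu=\sum_\ell\mu_\ell$, where $\mu_\ell$ is the part of $\mu$ with label $\ell$. An **$\epsilon$-accurate full model** also returns $\log p_\tau(z)$, and it returns the same three quantities for every $\mu_\ell$, all with entrywise error at most $\epsilon$.

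### 3.2 Purification by extrapolation across noise levels

Let $y$ be the possibly adversarial input, and put $q(v)=\|v-y\|^2/(2\sigma^2)$. For $\beta>0$ and $\tau=\sigma/\sqrt\beta$, define
$$
Z(\beta)=\int e^{-\beta q}\,d\mu,\qquad m(\beta)=\frac1{Z(\beta)}\int(v-y)\,e^{-\beta q(v)}\,\mu(dv).
$$
By (1), with $s=s(y;\tau)$,
$$
m(\beta)=\tau^2s,\qquad
g(\beta):=-\frac{Z'(\beta)}{Z(\beta)}=\frac{d+\tau^2\|s\|^2+\tau^2\operatorname{tr}\nabla s}{2\beta}. \tag{2}
$$
The numerator contains the same terms as the small-noise expansion of the expected reconstruction error in [1, Proposition 1], with a different coefficient on the trace. We integrate it over the noise level at the fixed point $y$, which gives $Z$ up to a constant factor.

For any exponential sum $K(q)=\sum_i\omega_ie^{-\beta_iq}$, we can therefore compute
$$
y+\frac{\sum_i\omega_iZ(\beta_i)m(\beta_i)}{\sum_i\omega_iZ(\beta_i)}
=\frac{\int v\,K(q(v))\,\mu(dv)}{\int K(q(v))\,\mu(dv)}. \tag{3}
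$$
We want $K$ to resemble the indicator of $B(y,\varrho)$, that is, of $\{q\le T/2\}$. To suppress distant modes we use only $\beta_i>1$. The coefficients must then change sign, and $\sum_i|\omega_i|$ is the factor by which model errors are amplified.

Fix $\kappa\in(0,1/100]$. Put $b=1+\kappa$, $\alpha=(1+3\kappa)T/4$, $\lambda=\kappa T$ and $\psi(\zeta)=e^{\alpha\zeta+\lambda\zeta^2/2}/\zeta$. Define
$$
\widetilde W(q)=\sum_{|k|\le3T/\sqrt\kappa}\frac{\operatorname{Re}\psi(\pi/2+\mathrm ik/T)}{2\pi T}\,e^{-q\cosh(k/T)},
\qquad K(q)=\widetilde W(bq/2)^2 . \tag{4}
$$
Expanding the square gives $O_\kappa(T^2)$ terms $\omega_ie^{-\beta_iq}$. Their exponents satisfy $\beta_i\in[b,\bar b]$, where $\bar b=b\cosh(3/\sqrt\kappa)$.

**Proposition 1 (Ball kernel).** *If $T$ is sufficiently large in terms of $\kappa$, then:*

1. $\sum_i|\omega_i|\le e^{(\pi/4+5\kappa)T}$;
2. *$0\le K\le2$ on $[0,\infty)$, and $K\ge1/2$ on $[0,T/2]$;*
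3. *$K(q)\le e^{-\kappa^2T/2}$ for $q\ge(1+4\kappa)T/2$.*

The proof is in Appendix A.1. The purifier $\operatorname{Pur}$ evaluates (3) for this kernel, as described in Section 4.

### 3.3 Relation between purified samples and the modes of the data distribution

**Theorem 1 (Recovery of a dominant mode).** *For every $\delta\in(0,1/2)$ there are constants $A,c_1,C_1>0$ such that the following holds. Let $0<\sigma\le1$ and $0\le a<\varrho\le\sqrt d$. Suppose that $T=\varrho^2/\sigma^2\ge C_1\log(2d/\sigma)$, and that the score model is $\epsilon$-accurate with*
$$\epsilon\le e^{-(\pi/4+\delta)T}.$$
*Let $x\in[0,1]^d$ satisfy*
$$
M:=\mu(B(x,A\varrho))+\int e^{-\|v-x\|^2/(2\sigma^2)}\mu(dv)\ \le\ e^{c_1T}\mu(B(x,a)). \tag{5}
$$
*Then, for every $y\in[0,1]^d$ with $\|y-x\|\le\varrho-a$,*
$$
\Big\|\operatorname{Pur}(y)-\frac{\int vK_y(v)\,\mu(dv)}{\int K_y\,d\mu}\Big\|\le e^{-c_1T}\varrho,
\qquad\text{where}\quad \tfrac12\mathbf 1_{B(y,\varrho)}\le K_y\le2\cdot\mathbf 1_{B(y,(1+\delta)\varrho)} . \tag{6}
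$$
*If in addition*
$$\mu\big(B(x,(2+\delta)\varrho)\setminus B(x,a)\big)\le\eta\,\mu(B(x,a)), \tag{7}$$
*then $\|\operatorname{Pur}(y)-x\|\le a+(12\eta+e^{-c_1T})\varrho$.*

*The purifier is deterministic and runs in time polynomial in $d/\sigma$. It makes $O_\delta(dT/\sigma^2)$ queries, all at the point $y$.*

Here $a$ is the width of the mode, and (7) expresses dominance. Condition (5) defines what it means for the mode to be resolved at level $\sigma$. For an atom ($a=0$), it asks roughly that $x$ account for an $e^{-c_1T}$ share both of the nearby mass and of $p_\sigma(x)$.

Every distribution satisfies (5) at most of its points once $a>0$ and $\sigma$ is small enough. Indeed, $M\le2$. Covering the cube by subcubes of diameter at most $a$ shows that $\mu(B(X,a))\ge0.01\lceil\sqrt d/a\rceil^{-d}$ with probability at least $0.99$. So $O_\delta(d\log(2d/a))$ bits of accuracy always suffice for (6) at those points.

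The same kernel classifies robustly.

**Corollary 1 (Robust classification).** *In the setting of Theorem 1, suppose that an $\epsilon$-accurate full model is available. Assume that (5) holds with $\mu_\ell(B(x,a))$ on the right, and that*
$$\mu_{\ell'}(B(x,(2+\delta)\varrho))\le\tfrac15\mu_\ell(B(x,a))\qquad\text{for all }\ell'\ne\ell.$$
*Then a deterministic classifier making $O_\delta(T^2)$ queries returns $\ell$ at every $y\in[0,1]^d$ with $\|y-x\|\le\varrho-a$.*

Both statements are proved in Appendix A.2.

### 3.4 Limits of score-based defenses

A mode at distance $\varrho$ has Gaussian weight $e^{-T/2}$ at noise level $\sigma$, so one might expect accuracy $e^{-T/2}$ to be enough. It is not: light modes can imitate a heavy one down to the level in Theorem 1.

**Theorem 2 (Matching lower bound).** *For every $\delta\in(0,1/2)$ there are constants $c_2,C_2>0$ such that the following holds. Let $\sigma\le d^{-2}$ and $C_2\log(2d/\sigma)\le T\le c_2d$. Put $\varrho=\sigma\sqrt T$ and*
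$$\epsilon=e^{-(\pi/4-\delta)T}.$$
*There is a finite family of two-class distributions on $[0,1]^d$, each with an attack of radius $\varrho$, with the following properties.*

*(a) Each distribution puts mass at least $1-e^{-c_2T}$ on atoms whose pairwise distances exceed $0.4\,\sigma\sqrt d$. Each of these atoms satisfies (5), (7) and the mass conditions of Corollary 1, with $a=0$ and $\eta=e^{-c_2T}$.*

*(b) Draw a distribution uniformly from the family, draw $X$ from it, and attack $X$. Consider any randomized algorithm that receives the attacked point and at most $e^{c_2T}$ labeled samples, and makes at most $e^{c_2T}$ adaptive queries to the full model. Let the model errors be uniform on $[-\epsilon,\epsilon]$, independently across entries and distinct queries. Then the algorithm returns the label of $X$ with probability at most $1/2+e^{-c_2T}$. It returns a point within $\varrho/2$ of $X$ with probability at most $e^{-c_2T}$.*

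By (a), the nearest-atom classifier has robust accuracy at least $1-e^{-c_2T}$ at radius $0.2\,\sigma\sqrt d$. The errors in (b) are independent noise, and they add at most $d\epsilon^2$ to the score-matching loss at each noise level. In particular, the lower bound also holds when only a small training loss is assumed. The proof is in Appendix A.3.

On these tasks, randomized smoothing is already within a constant factor of the best efficient defense. At noise level $\sigma/10$ the nearest-atom rule has error $e^{-\Omega(T)}$, and hence so does the Bayes rule. By Markov's inequality, smoothing the Bayes rule [6] certifies radius $\Omega_\delta(\varrho)$ at most data points.

The last result, proved in Appendix A.4, explains why the purifier averages over the ball instead of maximizing over it.

**Proposition 2 (Maximization with an exact model).** *There is a constant $C$ such that the following holds for $C\log(2d)\le T\le d$. Let $y$ be the center of the cube, $\varrho=1/2$ and $\sigma=\varrho/\sqrt T$. There is a random distribution $\mu$ on $B(y,\varrho)$ for which every algorithm making at most $e^{T/200}$ exact queries to $(\log p_\tau,s,\nabla s)$ returns a point $\hat x$ with*
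$$p_\sigma(\hat x)\ge e^{-T/200}\max_{B(y,\varrho)}p_\sigma$$
*with probability at most $1/10$.*

## 4 Algorithm

**Algorithm 1: Purification by extrapolation**

**Input:** a point $y$, a score model, and parameters $\varrho,\sigma,\delta$.

1. Set $\kappa=\delta/100$ and $T=\varrho^2/\sigma^2$. Compute the pairs $(\omega_i,\beta_i)$ from (4).
2. Cut $[b,\bar b]$ into $\lceil\bar b\,d/\sigma^2\rceil$ equal intervals. At the $\lceil3T\rceil+1$ Chebyshev points $\beta$ of each interval, query $(y,\sigma/\sqrt\beta)$ and evaluate $g$ by (2). Let $\hat g$ be the piecewise polynomial interpolant.
3. Set $\hat Z_i=\exp\big(-\int_b^{\beta_i}\hat g\big)$.
4. Query $(y,\sigma/\sqrt{\beta_i})$ and obtain $\hat m_i$ from (2).
5. Return $\operatorname{Pur}(y)=y+\sum_i\omega_i\hat Z_i\hat m_i\big/\sum_i\omega_i\hat Z_i$. If the denominator is not positive, return $y$.

The algorithm uses no random seed, so its guarantee holds against an attacker who knows everything. Its noise levels lie between $\sigma/\sqrt{\bar b}$ and $\sigma$. The analysis tolerates relative errors of $e^{-2T}$ in the terms of the two sums, so polynomially many bits suffice for the arithmetic.

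## 5 Conclusion

For dominant modes, purification with a black-box score model has a sharp worst-case threshold at error $\exp(-\frac\pi4\varrho^2/\sigma^2)$, in the range of parameters of Theorem 2. Below the threshold, evaluations at a single point suffice. Above it, the worst-case number of queries is exponential in $\varrho^2/\sigma^2$, whatever objective or optimizer is used.

The results have three limitations. Theorem 1 needs very high accuracy at the attacked point, which a small training loss does not guarantee, so it locates the boundary and is not proposed as a practical defense. Theorem 2 concerns worst-case distributions and black-box access, and does not assert that natural images are hard. Finally, the exact threshold under an average-case bound on the score error remains open.

## Appendix A. Theoretical analysis

Throughout, $T$ is large in terms of $\kappa=\delta/100$. The symbol $P$ denotes a factor bounded by $C_\delta(d/\sigma)^{O(1)}$, which may change from line to line. By enlarging $C_1$ and $C_2$, we may assume $P\le e^{cT}$ for any fixed $c=c(\delta)>0$.

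### A.1 Proof of Proposition 1

Since $\sin(\pi/2+\mathrm iu)=\cosh u$, the function $\widetilde W$ is a truncated trapezoidal sum for the real integral
$$
W(q)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=\pi/2}\psi(\zeta)\,e^{-q\sin\zeta}\,d\zeta,\qquad q\ge0 .
$$

*Coefficients.* We have $|\psi(\pi/2+\mathrm iu)|\le e^{\pi\alpha/2+\pi^2\lambda/8}e^{-\lambda u^2/2}$. Also,
$$T^{-1}\sum_ke^{-\lambda k^2/(2T^2)}\le T^{-1}+\sqrt{2\pi/\lambda}\le1 .$$
Squaring gives $\sum_i|\omega_i|\le e^{\pi\alpha+\pi^2\lambda/4}\le e^{(\pi/4+5\kappa)T}$, which is part 1.

*Discretization.* We use [21, Theorem 5.1]. Suppose that $f$ is holomorphic in $|\operatorname{Im}u|<r$, decays uniformly at infinity, and has $L^1$ norm at most $L$ on every horizontal line of this strip. Then the trapezoidal rule with step $h$ has error at most $2L/(e^{2\pi r/h}-1)$.

Take $r=\pi/4$ and $h=1/T$. On the strip, $\pi/4\le\operatorname{Re}\zeta\le3\pi/4$, so $|e^{-q\sin\zeta}|\le1$ and we may take $L=e^T$. The error is at most $e^{-3T}$. The omitted terms have $e^{-\lambda u^2/2}\le e^{-9T/4}e^{-\lambda u^2/4}$, so they contribute at most $e^{T/2}e^{-9T/4}$. Hence
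$$\sup_{q\ge0}|\widetilde W(q)-W(q)|\le e^{-T}. \tag{8}$$

*Outside the ball.* Move the contour to $\operatorname{Re}\zeta=\kappa$, which the Gaussian factor permits. There $\operatorname{Re}\sin\zeta\ge\sin\kappa$, so for $q\ge\alpha+\kappa T/2$,
$$
|W(q)|\le\frac{\exp(\alpha\kappa+\lambda\kappa^2/2-q\sin\kappa)}{\kappa\sqrt{2\pi\lambda}}\le e^{-0.4\kappa^2T}. \tag{9}
$$
If $q\ge(1+4\kappa)T/2$, then $bq/2\ge\alpha+\kappa T/2$. Thus (8) and (9) give part 3.

*Inside the ball.* Replacing $\sin\zeta$ by $\zeta$ in $W$ gives $\Phi((\alpha-q)/\sqrt\lambda)$, where $\Phi$ is the standard normal distribution function. To see this, differentiate in $q$, and note that both expressions vanish as $q\to\infty$.

The difference of the two integrands has no pole at $0$, so we may move its contour to the imaginary axis. For $0\le q\le T$ this gives
$$
\Big|W(q)-\Phi\Big(\frac{\alpha-q}{\sqrt\lambda}\Big)\Big|
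\le\frac q{2\pi}\int_{\mathbb R}e^{-\lambda u^2/2}\frac{|\sinh u-u|}{|u|}\,du
=O(T\lambda^{-3/2})\le0.05 .
$$
Together with (8) and (9), this shows $|\widetilde W|\le1.1$ on $[0,\infty)$. For $q\le T/2$ we have $\alpha-bq/2\ge\kappa T/2$, so $\widetilde W(bq/2)\ge\Phi(\sqrt{\kappa T}/2)-0.06\ge0.85$. Part 2 follows. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Set $A=8/\kappa$, $c_1=\kappa^2/8$ and $\epsilon_0=e^{-(\pi/4+\delta)T}$.

**Lemma 1.** *Algorithm 1 satisfies $|\hat Z_iZ(b)/Z(\beta_i)-1|\le P\epsilon_0$ and $\|\hat m_i-m(\beta_i)\|\le\sqrt d\,\epsilon_0$ for every $i$.*

**Proof of Theorem 1.** Define $K_y(v)=K(q(v))\,\mathbf 1_{B(y,(1+\delta)\varrho)}(v)$. Proposition 1 gives the bounds on $K_y$ in (6). Since $B(x,a)\subset B(y,\varrho)$,
$$\int K_y\,d\mu\ge\tfrac12\mu(B(x,a)).$$

Let $q_x(v)=\|v-x\|^2/(2\sigma^2)$. Outside $B(x,A\varrho)$ we have $q\ge(1-1/A)^2q_x$ and $q_x\ge A^2T/2$. Therefore
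$$bq\ge(1+\kappa/2)q_x\ge q_x+2T\qquad\text{outside }B(x,A\varrho).$$
This has two consequences. First, $Z(\beta_i)\le Z(b)\le M$. Second, $K(q)\le e^{T}e^{-bq}\le e^{-T}e^{-q_x}$ outside $B(x,A\varrho)$. Using part 3 of Proposition 1 inside that ball, we obtain
$$0\le\int\big(K(q)-K_y\big)\,d\mu\le e^{-\kappa^2T/2}M. \tag{10}$$

By Lemma 1 and part 1 of Proposition 1, model errors change $Z(b)\sum_i\omega_i\hat Z_i$ by at most
$$P\epsilon_0\,e^{(\pi/4+5\kappa)T}M=Pe^{-95\kappa T}M .$$
The corresponding error in the numerator is at most $\sqrt d$ times a bound of the same form, because $\|m\|\le\sqrt d$. With $E=2e^{-\kappa^2T/2}M$, it follows that
$$
\Big|Z(b)\sum_i\omega_i\hat Z_i-\int K_y\,d\mu\Big|\le E,
$$
$$
\Big\|Z(b)\sum_i\omega_i\hat Z_i\hat m_i-\int(v-y)K_y(v)\,\mu(dv)\Big\|\le\sqrt d\,E .
$$
Condition (5) gives $E\le4e^{-3c_1T}\int K_y\,d\mu$. The two ratios thus differ by at most $16\sqrt d\,e^{-3c_1T}\le e^{-c_1T}\varrho$, where we used $\varrho\ge\sigma$. This proves (6).

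The probability measure proportional to $K_y\mu$ is supported in $B(x,(2+\delta)\varrho)\subset B(x,3\varrho)$. Under (7), it has mass at most $4\eta$ outside $B(x,a)$. Its mean is therefore within $a+12\eta\varrho$ of $x$.

The query count and the running time follow from Algorithm 1 and $T\le d/\sigma^2$. ∎

**Proof of Corollary 1.** Let $\tau_i=\sigma/\sqrt{\beta_i}$. The integral $\int e^{-\beta_iq}d\mu_{\ell'}$ equals $(2\pi\tau_i^2)^{d/2}$ times the smoothed density of $\mu_{\ell'}$ at $y$. The full model gives it with relative error at most $2\epsilon$.

As above, we obtain each $\int K_y\,d\mu_{\ell'}$ with error at most $E\le\mu_\ell(B(x,a))/30$. This integral is at least $\frac12\mu_\ell(B(x,a))$ for $\ell'=\ell$, and at most $\frac25\mu_\ell(B(x,a))$ otherwise. The class with the largest estimate is thus $\ell$. ∎

**Proof of Lemma 1.** The bound for $\hat m_i$ follows from (2) and $\tau\le1$. Since $\|\tau s\|\le\sqrt d/\tau$, each evaluation of $g$ has error at most $P\epsilon_0$.

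Let $H=d/\sigma^2$, so that $0\le q\le H/2$ on the cube. For complex $\beta$ with $|\operatorname{Im}\beta|\le1/H$, the argument of $e^{-\beta q}$ lies in $[-1/2,1/2]$. Hence $|Z(\beta)|\ge\cos(1/2)\,Z(\operatorname{Re}\beta)$, and $g$ is holomorphic with $|g|\le H$ in this strip.

The strip contains the Bernstein ellipse of parameter $2$ of each interval in Step 2. Chebyshev interpolation of degree $n$ therefore has error at most $4H2^{-n}$, and it amplifies errors in the data by at most $1+\log(n+1)$ [22, Theorems 8.2 and 15.2]. With $n=\lceil3T\rceil$, we get $|\hat g-g|\le P\epsilon_0$ on $[b,\bar b]$. Integrating and exponentiating proves the claim. ∎

### A.3 Proof of Theorem 2

Rescale so that the noise level $\sigma$ becomes $1$. The cube becomes $[0,\Lambda]^d$ with $\Lambda=1/\sigma\ge d^2$, and the attack radius becomes $t=\sqrt T$. Normalized scores and Jacobians are unchanged, and log-densities shift by a known constant. Write $\beta=\tau^{-2}$. By the choice of $c_2$ and $C_2$, the dimension $d$ is large and $t/\sqrt d$ is small in terms of $\kappa$.

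The proof uses three lemmas. The first is the source of the constant $\pi/4$. It says that a heavy atom can be imitated by an exponentially light signed measure. Below, $\delta_t$ is the unit mass at $t$.

**Lemma 2 (Imitating a mode).** *There is a signed measure $\nu$ on $[3\kappa t,t]$, with total variation $\|\nu\|\le e^{-2\kappa^2T/5}$, such that*
$$
(1+\beta)\,\Big|\int v^k e^{-\beta(v^2/2-hv)}\,(\delta_t-\nu)(dv)\Big|\le e^{-\frac\pi4(1-8\kappa)T}
$$
*for all $\beta\ge1-\kappa$, $|h|\le\kappa t$ and $k\in\{0,1,2\}$.*

**Lemma 3 (Directions).** *For $n=2\lceil e^{\kappa^2T/5}\rceil$, there are unit vectors $u_1,\dots,u_n$ with the following property. For every $w$ with $\|w\|\le9\sqrt d$, at most an $e^{-\kappa^2T/200}$ fraction of them satisfy $|\langle w,u_j\rangle|>\kappa t$.*

**Lemma 4 (Centers).** *There are points $y_1,\dots,y_N\in[10\sqrt d,\Lambda-10\sqrt d]^d$, with*
$$N\ge\tfrac18\Lambda^d(2\pi)^{-d/2}e^{-\kappa d/8},$$
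*whose pairwise distances exceed $\sqrt d/2$, and which satisfy $\sum_{k\ne i}e^{-(1-\kappa/8)\|y_i-y_k\|^2/2}\le1/4$ for every $i$.*

#### A.3.1 Proofs

**Proof of Theorem 2.**

*Construction.* Write $\nu=\nu^+-\nu^-$. The family is indexed by $(J_1,\dots,J_N)\in\{1,\dots,n\}^N$. Before normalization, a member consists of the following parts.

- A uniform background on the cube, with density $D=(2\pi)^{-d/2}e^{-\kappa d/4}$.
- An atom of mass $\eta_0=e^{-\kappa^2T/5}$ at each center $y_i$.
- On each ray $v\mapsto y_i+vu_j$, a copy of $\nu^+$ if $j\ne J_i$, and a copy of $\delta_t+\nu^-$ if $j=J_i$.

The first two parts are split equally between the two classes. Ray $j$ has label $j\bmod2$. We call $x_i=y_i+tu_{J_i}$ a heavy atom. The attack sends $x_i$ to $y_i$ and fixes all other points.

*Part (a).* Apart from the unit mass at $x_i$, the cluster around $y_i$ has mass at most $\eta_0+n\|\nu\|\le5\eta_0$. The background has mass at most $8Ne^{-\kappa d/8}$. The heavy atoms therefore carry all but an $O(\eta_0)$ fraction of the mass.

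Distinct clusters are more than $\sqrt d/2-2t\ge0.4\sqrt d$ apart. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence the background mass in $B(x_i,0.4\sqrt d)$ is at most $(0.16e)^{d/2}\le\eta_0$. This ball contains $B(x_i,At)$, and its mass outside $x_i$ is at most $6\eta_0$.

It remains to bound the Gaussian integral in (5) at $x_i$. The background contributes at most $e^{-\kappa d/4}$. A point of cluster $k\ne i$ has squared distance at least
$$(1-4t/\sqrt d)^2\|y_i-y_k\|^2\ge(1-\kappa/8)\|y_i-y_k\|^2$$
from $x_i$. By Lemma 4, the other clusters contribute at most $1/2$. Thus $M$ is at most four times the mass of $x_i$, and (a) follows.

*A reference measure.* For (b), condition on $X=x_i$ and on all $J_k$ with $k\ne i$. Then $J_i$ is still uniform. Let $\mu^{(j)}$ be the unnormalized measure with $J_i=j$. Let $\mu^{(0)}$ be the measure in which every ray of cluster $i$ carries $\nu^+$. Then $\mu^{(j)}-\mu^{(0)}$ is a copy of $\delta_t-\nu$ on ray $j$.

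Say that a query $(z,\tau)$ *exposes* $j$ if
$$\|z-y_i\|\le9\sqrt d\quad\text{and}\quad|\langle z-y_i,u_j\rangle|>\kappa t .$$
We show that a query that does not expose $j$ can hardly distinguish $\mu^{(j)}$ from $\mu^{(0)}$.

Let $M_0$ be the integral of $e^{-\beta\|\cdot-z\|^2/2}$ against $\mu^{(0)}$, or against either of its two classes. Put
$$
\Delta=\frac1{M_0}\max_{k\le2}\Big|\int v^ke^{-\beta\|y_i+vu_j-z\|^2/2}\,(\delta_t-\nu)(dv)\Big| .
$$
We claim that, if $j$ is not exposed,
$$(1+\beta)\Delta\le2e^{-(\pi/4-7\kappa)T}. \tag{11}$$
Let $x'$ be any point of the segment from $y_i$ to $y_i+tu_j$. The ball $B(x',9\sqrt d)$ lies in the cube. There are three cases.

*Case 1: $\beta\le1-\kappa$.* Integrate the background over this ball, pairing $w$ with $-w$ and using $\cosh\ge1$. This gives
$$
M_0\,e^{\beta\|x'-z\|^2/2}\ge\frac D2\int_{\|w\|\le9\sqrt d}e^{-(1-\kappa)\|w\|^2/2}dw
\ge\frac D4\Big(\frac{2\pi}{1-\kappa}\Big)^{d/2}\ge\frac{e^{\kappa d/4}}4 .
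$$
So $\Delta\le8Te^{-\kappa d/4}$. This implies (11), because $T\le c_2d$.

*Case 2: $\beta>1-\kappa$ and $\|z-y_i\|>9\sqrt d$.* Let $R=\|z-x'\|\ge8\sqrt d$. Consider the ball of radius $\sqrt d$ centered at $x'+7\sqrt d\,(z-x')/R$. It lies in the cube and has volume at least $2^d$. Its points have squared distance at most $(R-6\sqrt d)^2\le R^2-60d$ from $z$. Hence
$$M_0\,e^{\beta R^2/2}\ge\tfrac12D\,2^de^{30\beta d}\ge e^{\beta d}.$$
So $\Delta\le2Te^{-\beta d}$, and (11) follows.

*Case 3: $\beta>1-\kappa$ and $\|z-y_i\|\le9\sqrt d$.* Here $h=\langle z-y_i,u_j\rangle$ satisfies $|h|\le\kappa t$. The atom at the center gives $M_0\ge\frac12\eta_0e^{-\beta\|y_i-z\|^2/2}$. Moreover,
$$e^{-\beta\|y_i+vu_j-z\|^2/2}=e^{-\beta\|y_i-z\|^2/2}\,e^{-\beta(v^2/2-hv)} .$$
Lemma 2 now gives (11), since $2\pi\kappa+\kappa^2/5\le7\kappa$.

*From (11) to the answers.* On ray $j$, the entries of $x'$ and $x'x'^\top$ are polynomials in $v$ of degree at most two, with coefficients $O(\Lambda^2)$. Passing from $\mu^{(0)}$ to $\mu^{(j)}$ therefore changes $\log M_0$, and each entry of the posterior mean and covariance, by $O(\Lambda^2\Delta)$. The logarithm of the normalizing constant changes by $O(1/N)$, and $N\ge e^d$.

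By (1), every entry of the exact answer changes by at most $Pe^{-(\pi/4-7\kappa)T}$. There are $O(d^2)$ entries, each with independent uniform noise of width $2\epsilon$. The laws of the two noisy answers are thus within $Pe^{-93\kappa T}$ in total variation. The laws of a labeled sample are within $O(1/N)$.

*Coupling.* Let $Q=e^{c_2T}$. Couple the runs of the algorithm on input $y_i$ under the normalizations of $\mu^{(0)}$ and $\mu^{(j)}$, one sample or query at a time. The probability that the runs differ is at most $QPe^{-93\kappa T}$ plus the probability that the reference run exposes $j$.

The law of the reference run does not depend on $j$. By Lemma 3, the average over $j$ of the probability that the runs differ is at most
$$Q\big(Pe^{-93\kappa T}+e^{-\kappa^2T/200}\big).$$

The label returned by the reference run equals $j\bmod2$ for at most half of the indices $j$. Suppose instead that it returns a point $y_i+tw$. If $\|w-u_j\|\le1/2$, then $w\neq0$ and $\langle\sqrt d\,w/\|w\|,u_j\rangle\ge\sqrt{3d}/2>\kappa t$. By Lemma 3, this holds for at most an $e^{-\kappa^2T/200}$ fraction of the indices.

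Finally, $X$ fails to be a heavy atom with probability $O(\eta_0)$. Taking $c_2\le\kappa^2/500$ proves (b). ∎

**Proof of Lemma 2.** Let $\mathcal F$ be the real absolutely convex hull of the functions $v\mapsto(1+\beta)v^ke^{-\beta(v^2/2-hv)}$ appearing in the lemma. Put $I=[3\kappa t,t]$ and
$$
S=\tfrac12(1-\kappa)(1-3\kappa)^2T,\qquad\eta_1=e^{-2\kappa^2T/5},\qquad\epsilon_1=e^{-\frac\pi2(1-\kappa)S}\le e^{-\frac\pi4(1-8\kappa)T}.
$$
The signed measures on $I$ with $\|\nu\|\le\eta_1$ form a weak-\* compact convex set. The minimax theorem gives
$$
\min_{\|\nu\|\le\eta_1}\ \sup_{f\in\mathcal F}\Big(f(t)-\int f\,d\nu\Big)=\sup_{f\in\mathcal F}\Big(f(t)-\eta_1\max_I|f|\Big).
$$
As $\mathcal F=-\mathcal F$, it suffices to prove
$$|f(t)|\le\eta_1\max_I|f|+\epsilon_1\qquad\text{for all }f\in\mathcal F. \tag{12}$$

*A bound in the complex plane.* Let $v=3\kappa t+w$ with $|\arg w|\le\pi/4$, so that $|v|\le3\kappa t+\sqrt2\operatorname{Re}w$. For $|h|\le\kappa t$,
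$$
\operatorname{Re}(v^2/2-hv)\ge\tfrac12\operatorname{Re}(w^2)+2\kappa t\operatorname{Re}w+\tfrac32\kappa^2t^2\ge\tfrac12\operatorname{Re}(w^2)+\tfrac12\kappa t|v| .
$$
Once $\kappa t\ge20$, we have $(1+\beta)|v|^ke^{-\beta\kappa t|v|/2}\le1$. Hence, for $f\in\mathcal F$, the function
$$F(q)=f\big(3\kappa t+\sqrt{2q/(1-\kappa)}\big)$$
is holomorphic in $\operatorname{Re}q>0$ and satisfies $|F(q)|\le e^{-\operatorname{Re}q}$. Also $F(S)=f(t)$, and $|F|\le L:=\max_I|f|$ on $(0,S]$.

*Three lines.* Put $r=S\cos\kappa$. On the strip $0\le\operatorname{Re}\zeta<\pi/2$ we have $\operatorname{Re}(1/\cos\zeta)>0$, so we may define
$$G(\zeta)=F(r/\cos\zeta)\,e^{r\tan\zeta}.$$
The function $1/\cos\zeta-\tan\zeta=\tan(\pi/4-\zeta/2)$ has nonnegative real part on this strip. Hence $|G|\le1$ there. On the imaginary axis, $r/\cos\zeta\in(0,S]$ and $\tan\zeta$ is imaginary, so $|G|\le L$.

Apply Hadamard's three-lines theorem to substrips whose width tends to $\pi/2$. With $\vartheta=2\kappa/\pi$, it gives $|G(\kappa)|\le L^{1-\vartheta}$, that is,
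$$|f(t)|\le L^{1-\vartheta}e^{-S\sin\kappa}.$$
Now $\epsilon_1^\vartheta=e^{-\kappa(1-\kappa)S}$, while $\sin\kappa-\kappa(1-\kappa)\ge0.99\kappa^2$ and $S\ge0.46T$. Therefore $e^{-S\sin\kappa}\le\eta_1\epsilon_1^\vartheta$, and
$$|f(t)|\le(\eta_1L)^{1-\vartheta}\epsilon_1^\vartheta\le\eta_1L+\epsilon_1 .$$
This is (12). ∎

**Proof of Lemma 3.** For a uniformly random unit vector $u$ and a fixed unit vector $u'$, we have $\mathbb P(\langle u,u'\rangle\ge\gamma)\le e^{-d\gamma^2/2}$ [23, Lemma 2.2]. For fixed $w$, the event in the lemma thus has probability at most $2e^{-\kappa^2T/162}$.

For $n$ independent samples, the expected largest deviation of the empirical measure over all half-spaces is $O(\sqrt{d/n})$ [24, Theorem 8.3.23]. So for some choice of the $u_j$, the fraction is at most $2e^{-\kappa^2T/162}+O(\sqrt{d/n})\le e^{-\kappa^2T/200}$ for all $w$ simultaneously. ∎

**Proof of Lemma 4.** The inner cube has volume $V\ge\Lambda^d/2$, since $\Lambda\ge d^2$ and $d$ is large. Draw $\lfloor V(2\pi)^{-d/2}e^{-\kappa d/8}\rfloor$ independent uniform points from it.

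For a given point, the expected number of other points within distance $\sqrt d/2$ is at most $(e/4)^{d/2}$. The expectation of its Gaussian sum is at most $e^{-\kappa d/8}(1-\kappa/8)^{-d/2}\le e^{-\kappa d/20}$. By Markov's inequality, the point violates one of the two conditions with probability less than $1/2$. Take a realization in which at least half of the points satisfy both conditions, and delete the others. ∎

### A.4 Proof of Proposition 2

By the cap bound used for Lemma 3, a maximal $\varrho/2$-separated subset of the sphere $\partial B(y,\varrho)$ has at least $e^{d/4}$ points. Choose $n=\lfloor e^{T/32}\rfloor$ of them, $x_1,\dots,x_n$.

Give $x_k$ the weight $1+\xi_k/\sqrt T$, where the $\xi_k$ are independent standard normal variables. Add $n^{1/4}$ to the weight of a uniformly random index $J$. With probability at least $1-2ne^{-T/8}$, every $|\xi_k|$ is at most $\sqrt T/2$. Condition on this event and normalize to obtain $\mu$.

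Any point $\hat x$ is at distance less than $\varrho/4$ from at most one of the $x_k$. If $\|\hat x-x_J\|\ge\varrho/4$, then
$$
\frac{p_\sigma(\hat x)}{p_\sigma(x_J)}\le\frac{\frac32+(\frac32n+n^{1/4})e^{-T/32}}{n^{1/4}}\le4n^{-1/4}<e^{-T/200}.
$$
So a successful algorithm identifies $J$.

An exact answer is determined by the total weight and $1+d+d^2$ further linear forms in the weights. Give the algorithm these forms instead. We may then remove the conditioning, which changes the success probability by at most $2ne^{-T/8}$.

With $Q\le n^{1/4}$ queries, the algorithm makes $m\le4d^2Q$ adaptive linear measurements. We may assume that their coefficient vectors $a_1,\dots,a_m\in\mathbb R^n$ are orthonormal. Let $\mathbb P_0$ be the law of the transcript without the added weight, and let $\mathbb P_j$ be its law when $J=j$. Given the past, the $k$-th answer is normal with variance $1/T$ under both laws, and the means differ by $n^{1/4}a_{k,j}$. The chain rule gives
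$$
\frac1n\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=\frac{T\sqrt n}{2n}\sum_k\mathbb E_0\|a_k\|^2=\frac{Tm}{2\sqrt n}.
$$
By Pinsker's and Jensen's inequalities, the success probability is at most $1/n+d\sqrt T\,n^{-1/8}+2ne^{-T/8}$. This is below $1/10$ when $T\ge C\log(2d)$. ∎
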